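# Extreme singular values of $s$-hashing Johnson–Lindenstrauss transforms: sharp thresholds for the Bai–Yin and Tracy–Widom laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $n\times N$ $s$-hashing matrix has exactly $s$ nonzero entries $\pm1/\sqrt s$ in each column. It is the standard sparse Johnson–Lindenstrauss transform. Dzahini and Wild analyzed the extreme singular values of a substitute with independent entries and left those of the hashing matrix open. We treat the hashing matrix for $(1+\epsilon)n\le N\le n^{1/\epsilon}$. For every $1\le s\le n$, the largest and smallest singular values are asymptotically explicit functions of the largest and smallest number of nonzero entries in a row. This gives sharp logarithmic thresholds in $s$ for the Bai–Yin law at both edges. For $s\ge n^\epsilon$ we also find the limiting distributions. They are Tracy–Widom when $s\gg n^{1/6}$, Gaussian when $s\ll n^{1/6}$, and a convolution of the two in between. The centering used for dense matrices remains valid for $s\ge n^{1/3+\epsilon}$. Both exponents are half of those known for independent entries.

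## 1 Introduction

An $s$-hashing matrix $\mathfrak H\in\mathbb R^{n\times N}$ has, in each column, exactly $s$ randomly placed entries $\pm1/\sqrt s$ (Definition 2.1). Its role in dimension reduction comes from the following result of Kane and Nelson [19].

**Theorem 1.1** (Kane–Nelson). *For $0<\varepsilon,\delta<1/2$ there are $n=O(\varepsilon^{-2}\ln(1/\delta))$ and $s=O(\varepsilon^{-1}\ln(1/\delta))$ such that every unit vector $x\in\mathbb R^N$ satisfies $\mathbb P(|\|\mathfrak Hx\|_2-1|\le\varepsilon)\ge1-\delta$.*

Random subspace methods in derivative-free optimization [24] need more than this Johnson–Lindenstrauss (JL) property. They also need control of the largest singular value $s_1(\mathfrak H)$ and the smallest one, $s_n(\mathfrak H)$. The entries of a column are dependent, so the classical theorems do not apply. Dzahini and Wild [11] therefore introduced *hashing-like* matrices, which have independent entries and $s$ nonzeros per column on average. They accepted a weaker JL guarantee, and obtained limit laws for $s_1$ and $s_n$ when $s/n$ is constant. They proposed the true hashing matrix as an open problem.

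**Main goal.** We determine where $s_1(\mathfrak H)$ and $s_n(\mathfrak H)$ lie, how they fluctuate, and how small $s$ can be before either answer differs from that for a dense matrix.

**Background from random matrix theory.** Put $r=\sqrt{n/N}$. Consider a matrix of independent symmetric sub-Gaussian entries of unit variance, divided by $\sqrt n$. The Bai–Yin law [4] places its extreme singular values at $1/r\pm1$. They fluctuate on the scale $n^{-2/3}$ according to the Tracy–Widom law $TW_1$ [12, 23, 26]. Sparsity can destroy both statements. Vertices of unusual degree create outliers [1, 27], and fluctuations of the underlying graph move the whole spectral edge [15, 16].

**Related works.** For sparse rectangular matrices with independent entries, Dumitriu and Zhu [10] bound both extreme singular values, and Dumitriu, Wang, Wang and Zhu [9] describe the outliers at logarithmic sparsity and bounded aspect ratio. Hwang, Lee and Schnelli [17] prove the Tracy–Widom law for the largest singular value when $N\asymp n$ and $s\ge n^{1/3+\epsilon}$. Their centering has a correction of order $1/s$, which is negligible only for $s\gg n^{2/3}$. In the symmetric analogue, the Tracy–Widom law fails below $n^{1/3}$ [15].

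Chen and Lyu [7] and Ma, Yu and Zhou [22] prove Tracy–Widom laws for columns with dependent coordinates. They assume $N\asymp n$ and that quadratic forms in a column concentrate on the Frobenius scale. For $s\le n^{1-\epsilon}$, hashing columns miss that scale by a factor $\sqrt{n/s}$. The transitions in [22] come from fluctuating column norms, which are constant here. General matrix concentration [6, 28] does apply to hashing matrices, but loses logarithmic factors. Subspace embedding theorems such as [14] concern the restriction of a sketch to a subspace of dimension below $n$.

**Contributions.** Assume $(1+\epsilon)n\le N\le n^{1/\epsilon}$.

1. Theorem 3.1 locates both extreme singular values for every $1\le s\le n$. By Corollary 3.1, the Bai–Yin law holds at the upper or lower edge exactly when $s\ge(1-o(1))s_\pm^*$, where
$$s_\pm^*=\frac{r^2\ln n}{(1\pm r)\ln(1\pm r)\mp r}.$$
2. Theorem 4.1 gives the limiting distributions at both edges for $s\ge n^\epsilon$. The transition from Gaussian to Tracy–Widom occurs at $s\asymp n^{1/6}$, whatever the aspect ratio.
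3. By Corollary 4.1, the Tracy–Widom formulas of [11] hold for hashing matrices as soon as $s\ge n^{1/3+\epsilon}$. The reason is that two corrections of order $1/s$ cancel.

The proofs build on several earlier ideas. Bounding eigenvalues through nonbacktracking matrices and detecting outliers through a Jacobi matrix follow [1, 5]. Using tree Green functions as weights in the Ihara–Bass formula appears in [2]. Nonbacktracking diagram expansions come from [12, 25], and are combined with Markov chain mixing in [21]. Centering at a random edge appears in [16, 20]. Here we run the diagram expansion conditionally on the irregular support of $\mathfrak H$, uniformly in the aspect ratio. This requires no local law.

**Organization.** Section 2 describes the ensemble. Section 3 locates the extreme singular values, and Section 4 determines their fluctuations. Section 5 records what remains open.

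## 2 Hashing matrices as signed bipartite graphs

Throughout, $\epsilon\in(0,1/10)$ is fixed, $n\to\infty$, and $(1+\epsilon)n\le N\le n^{1/\epsilon}$. Constants $c,C$ may depend on fixed parameters, and $\tilde O$ hides a power of $\ln n$. The abbreviation *whp* means with probability tending to one. For matrices, $\|\cdot\|$ is the spectral norm.

### 2.1 The hashing matrix ensemble

**Definition 2.1.** For each of $N$ columns, choose independently a uniform $s$-subset of the $n$ rows. Let $X$ have independent uniform signs in the chosen positions and zeros elsewhere. The $s$-hashing matrix is $\mathfrak H=X/\sqrt s$.

Let $G$ be the bipartite graph joining row $i$ to column $j$ when $X_{ij}\ne0$. Let $d_i$ be the degree of row $i$, and $D=\operatorname{diag}(d_i)$. Set
$$r=\sqrt{n/N},\qquad d=\frac{Ns}{n},\qquad \theta=\sqrt{ds},\qquad \delta_i=\frac{d_i-d}{\theta}.$$
Then $s=r\theta$, $\theta=rd$ and $\sum_i\delta_i=0$. Write $\Lambda_+=s_1(\mathfrak H)^2$ and $\Lambda_-=s_n(\mathfrak H)^2$. The symbol $\sigma=\pm1$ selects a spectral edge.

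The indicators $|X_{ij}|$ are negatively associated [18], also after conditioning some of them to equal one. Hence Bernstein's inequality applies to their sums, and any $m$ prescribed edges are present with probability at most $(s/n)^m$.

Let $\Gamma$ be a bipartite graph with $m$ edges, and let $\chi(\Gamma)$ be its number of vertices minus $m$. An *embedding* is an injective homomorphism into $G$ that sends rows to rows and columns to columns. The preceding bound gives
$$\mathbb E\,\#\{\text{embeddings of }\Gamma\}\le\theta^m n^{\chi(\Gamma)}\prod_{\text{columns }j\text{ of }\Gamma}r^{\deg j-2}.\tag{2.1}$$

### 2.2 Nonbacktracking walks

A walk is *nonbacktracking* (NB) if it never reverses its previous step. A *loop* $\gamma$ is a closed walk that starts at a row and is NB, also across its starting point. Its length is $2k(\gamma)$. Given complex weights $w_{xy}$ on directed edges, let $B$ be the matrix with entries $B_{(x,y),(y,z)}=w_{yz}$ for $z\ne x$, and zeros elsewhere.

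**Lemma 2.1** (weighted Ihara–Bass formula [29]). *Suppose $\tau_{xy}=w_{xy}w_{yx}\neq1$ on every edge. Put $\tilde A_{xy}=w_{xy}/(1-\tau_{xy})$, and let $\tilde D$ be diagonal with $\tilde D_{xx}=\sum_{y\sim x}\tau_{xy}/(1-\tau_{xy})$. Then*
$$\det(I-B)=\det(I+\tilde D-\tilde A)\prod_{\text{edges }e}(1-\tau_e).$$

When $B$ has spectral radius below one, we also have
$$\ln\det(I-B)=-\sum_{\gamma}\frac{w_\gamma}{k(\gamma)},\tag{2.2}$$
where $w_\gamma$ is the product of the weights along the loop $\gamma$.

## 3 Extreme singular values: location and outliers

This section proves the following two results. Let $h(x)=(1+x)\ln(1+x)-x$.

**Theorem 3.1.** *Let $1\le s\le n$ and $a_\pm=\max\{1,\max_i(\pm\delta_i)\}$. Then*
$$\Lambda_\pm=\Big(\frac1r\pm a_\pm\Big)\Big(\frac1r\pm\frac1{a_\pm}\Big)+o_{\mathbb P}\Big(\frac{a_\pm}{r}\Big).$$

**Corollary 3.1.** *Let $s^*_\pm=r^2\ln n/h(\pm r)$. Then $s_1(\mathfrak H)-(\sqrt{N/n}+1)\to0$ in probability if and only if $\liminf s/s_+^*\ge1$. Likewise, $s_n(\mathfrak H)-(\sqrt{N/n}-1)\to0$ in probability if and only if $\liminf s/s_-^*\ge1$.*

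**Remark 3.1.** One always has $\ln n<s_-^*<2\ln n<s_+^*<2.6\ln n$. Both thresholds are $(2+o(1))\ln n$ when $N/n\to\infty$.

The main tool is an operator inequality whose weights depend on the row degrees.

**Lemma 3.1.** *Let $s\le\sqrt n$ and fix $\eta\in(0,1)$. Let $\varphi$ be a deterministic function of constant sign $\sigma$ with $\sup|\varphi|\to0$. Assume one of the following:*

*(a) $|\varphi|\le(1-\eta)/\theta$;*

*(b) $s\ge c\ln n$, $|\varphi|\le C/\theta$, and $|\varphi(k)|\le(1-\eta)/\theta$ whenever $|k-d|\le\eta\theta$.*

*Put $\varphi_i=\varphi(d_i)$ and $b_j=1+\sum_{i\sim j}\varphi_i$. Then whp, if all $b_j$ are positive,*
$$\sigma X\operatorname{diag}(b_j)^{-1}X^\top\preceq\sigma\operatorname{diag}\Big(\frac{1/\varphi_i+d_i}{1+\varphi_i}\Big).\tag{3.1}$$

*Proof.* Put $\tau_i=\varphi_i/(1+\varphi_i)$, and give both directions of the edge $(i,j)$ the weight $X_{ij}\sqrt{\tau_i}$. These weights are bounded in modulus by a deterministic $\rho\to0$.

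*Step 1: whp $B$ has spectral radius below one.* Let $k=\lceil A\ln n\rceil$ for a large constant $A$, and let $W$ be the diagonal matrix of weights. Then $\|B^k\|\le N\|WB^{k-1}\|_F$. After averaging over signs, $\|WB^{k-1}\|_F^2$ is a sum over pairs of NB walks of length $k$. The two walks have the same first edge and the same last edge, and together use every edge an even number of times.

Suppose their union $\Gamma$ has $m$ edges and $\chi(\Gamma)=1-g$. Cut $\Gamma$ at the endpoints of the walks and at the vertices of degree at least three. This gives $E\le3g+1$ paths, and there are $k^{O(E)}$ possible shapes of $\Gamma$. The walks traverse these paths at most $2E+2k-2m$ times in total. So each shape carries at most $(2k)^2(2E)^{2E+2k-2m}$ pairs. Each pair has weight at most $\rho^{2k-2m}\prod_{(i,j)\in\Gamma}|\tau_i|$.

Given that a particular copy of $\Gamma$ is present, the last product has expectation at most $C^E((1-\eta/2)/\theta)^m$. This is immediate in case (a). In case (b), the cut vertices have total degree $2E$ and cost a factor $C^E$. Every other row costs a factor $C$ only if $|\delta_i|>\eta$, which has conditional probability at most $2e^{-cs}\le n^{-c'}$. Separate the events $\delta_i>\eta$ and $\delta_i<-\eta$ by the Cauchy–Schwarz inequality. Negative association then bounds the expected cost by $(1+Cn^{-c'})^k=O(1)$.

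At most two columns of $\Gamma$ are leaves, and $(4E\rho)^{2k-2m}\le e^{8kE\rho}=n^{o(E)}$. Therefore (2.1) gives
$$\mathbb E\|B^k\|^2\le n^{C}(1-\eta/2)^k\sum_{g\ge0}n^{-g+o(g+1)},$$
with $C$ independent of $A$. For large $A$ this tends to zero.

*Step 2: positivity.* Replace $\tau_i$ by $z\tau_i$, with $0\le z\le1$, and $\varphi_i$ by $z\tau_i/(1-z\tau_i)$. The numbers $b_j$ are monotone in $z$, so they stay positive. By Lemma 2.1 and a Schur complement, the real symmetric matrix
$$\operatorname{diag}(1+d_i\varphi_i)-\sigma SX\operatorname{diag}(b_j)^{-1}X^\top S,\qquad S=\operatorname{diag}\big(|\varphi_i(1+\varphi_i)|^{1/2}\big),$$
is nonsingular for every $z$. It equals $I$ at $z=0$, so it is positive definite at $z=1$. This gives (3.1). ∎

#### Proof of Theorem 3.1

Put $Y=(XX^\top-dI)/\theta$. We must show that its extreme eigenvalues are $r\pm(a_\pm+1/a_\pm)+o_{\mathbb P}(a_\pm)$. If $s>\sqrt n$, then $a_\pm=1$ whp, and the claim follows from Theorem 4.1, whose proof does not use this section. So let $s\le\sqrt n$. Passing to subsequences, assume $r\to r_0$ and $s/\ln n\to s_0\in[0,\infty]$.

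The $d_i$ are binomial and negatively associated. Their extremes are therefore determined by the usual binomial tail estimates and the first and second moment methods.

*Step 1: the case $s_0=0$.* Here $a_+\ge c\sqrt{\ln n/s}$ whp. Let $\omega=(\ln n/s)^{1/4}$, and apply Lemma 3.1(a) with $\varphi=\pm1/(\omega\theta)$. Since $s\max_i d_i\le\theta^2(1+a_+)$, we obtain
$$\|Y-\operatorname{diag}(\delta_i)\|=O(\omega+a_+/\omega)=o(a_+).$$
This settles the upper edge. If $d\ge\frac12\ln n$, then $a_-\asymp a_+$ whp, and it settles the lower edge too. If $d<\frac12\ln n$, there is whp a zero row. Then $a_-=1/r$ and $\Lambda_-=0$, so the formula is exact.

*Step 2: extreme degrees when $s_0>0$.* For fixed $a>0$ with $1+\sigma r_0a>0$,
$$\ln\mathbb P(\sigma\delta_i\ge a)=-(1+o(1))\,s\,h(\sigma ra)/r^2 .$$
Thus $\max_i\sigma\delta_i$ converges in probability to
$$\delta^*=\sup\{a\ge0:\ 1+\sigma r_0a>0,\ \ s_0h(\sigma r_0a)/r_0^2<1\}.\tag{3.2}$$
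Here $h(\sigma r_0a)/r_0^2$ means $a^2/2$ if $r_0=0$, and $\delta^*=0$ if $s_0=\infty$. For $a<\delta^*$, the number of rows with $\sigma\delta_i\ge a$ has diverging mean and is whp at least half its mean.

Next, fix a column and a subset $S$ of its support. Bernstein's inequality gives $\mathbb P(|\sum_{i\in S}\delta_i|>\eta s)\le2e^{-c_\eta s^2}$. A union bound over the $N2^s$ choices shows that whp
$$\max_j\frac1s\sum_{i\sim j}|\delta_i|=o(1).\tag{3.3}$$

*Step 3: no eigenvalue lies beyond the claimed point.* Fix $u$ of sign $\sigma$ and $a$ with $\max(1,\delta^*)<a<1/|u|$. Define $\theta\varphi_i=1/(1/u-\delta_i)$ if $\sigma\delta_i\le a$, and $\theta\varphi_i=\sigma$ otherwise. Lemma 3.1(b) applies. Whp $1/\varphi_i+d_i=d+\theta/u$ for all $i$, and (3.3) gives $b_j=1+ru+o(r)$ for all $j$. Since $rd=\theta$ and $d/\theta=o(\theta)$, inequality (3.1) yields
$$\sigma XX^\top\preceq\big(\sigma(d+\theta/u)(1+ru)+o(\theta)\big)I .$$
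Equivalently, $\sigma Y\preceq(\sigma(r+u+1/u)+o(1))I$. Let $1/|u|$ decrease to $\max(1,\delta^*)$. Using both signs, we also get $\|Y\|=O(1)$ whp.

*Step 4: the claimed point is attained.* Let $(A_\ell)_{ii'}$ be the sum, over NB walks of length $2\ell$ between rows $i$ and $i'$, of the product of the signs. Thus $A_0=I$ and $A_1=XX^\top-D$. Extending a walk by two steps gives
$$A_1A_\ell=A_{\ell+1}+(s-2)A_\ell+(s-1)(D-\mathbf 1_{\ell\ge2}I)A_{\ell-1}.$$
Fix a row $i$, condition on a value of $d_i$ with $|\delta_i|\le C$, and put $y_\ell=\theta^{-\ell}A_\ell e_i$. For fixed $\ell\ge1$, uniformly in the conditioning,
$$\mathbb E\|y_\ell\|_2^2=O(1),\qquad \mathbb E\,y_\ell(i)^2=O(1/n),\qquad\mathbb E\|\operatorname{diag}(\delta)y_\ell\|_2^2=o(1).$$

To see this, note that a contributing pair of walks spans a connected graph with $m\le2\ell$ edges and no column leaves. As in (2.1), it has $O(\theta^mn^{\chi-1})$ expected copies rooted at $i$. If the walks return to $i$, then $\chi\le0$. If they end at $i'\ne i$, condition also on the copy and on the neighbors of $i$. Then $d_{i'}$ is a sum of independent indicators with mean $d+O(1+\theta/n)$, so $\delta_{i'}^2$ has mean $O(1/s)$.

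Consequently $y_\ell(i)=o_{\mathbb P}(1)$ for $\ell\ge1$, and, up to vectors of norm $o_{\mathbb P}(1)$,
$$Yy_0=\delta_iy_0+y_1,\qquad Yy_1=(1+r\delta_i)y_0+ry_1+y_2,\qquad Yy_\ell=y_{\ell-1}+ry_\ell+y_{\ell+1}\quad(\ell\ge2).$$
Apply Markov's inequality to the number of rows with $a\le\sigma\delta_i\le C$ for which these relations fail, and let $a\uparrow\delta^*$ slowly. By Step 2, whp the relations hold, up to any fixed $\ell$, at some row with $\delta_i=\sigma\delta^*+o(1)$.

Since $\|Y\|=O(1)$, the moments of the spectral measure of $Y$ at this row converge to those of the corresponding Jacobi matrix. At $z=r_0+u+1/u$ with $|u|<1$, the limiting measure has Stieltjes transform
$$\frac1{z-\sigma\delta^*-(1+r_0\sigma\delta^*)u}=\frac{u}{(1+r_0u)(1-\sigma\delta^*u)}.$$
If $\delta^*\le1$, its support contains $r_0+2\sigma$. If $\delta^*>1$, it has an atom at $r_0+\sigma(\delta^*+1/\delta^*)$. This matches Step 3. ∎

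#### Proof of Corollary 3.1

By Theorem 3.1,
$$\Lambda_\pm-(1/r\pm1)^2=\pm\big(a_\pm+1/a_\pm-2+o_{\mathbb P}(a_\pm)\big)/r.$$
So the Bai–Yin law holds exactly when $a_\pm\to1$ in probability. By Step 1, this fails along subsequences with $s_0=0$. For $s_0>0$, formula (3.2) shows that it holds exactly when $s_0h(\pm r_0)/r_0^2\ge1$. ∎

## 4 Extreme singular values: Tracy–Widom and Gaussian fluctuations

Throughout this section, $n^\epsilon\le s\le n$.

**Theorem 4.1.** *There are deterministic numbers*
$$\bar\Lambda_\pm=(1/r\pm1)^2+\tilde O\big(r^{-1}(s^{-2}+n^{-1})\big)$$
*with the following property. Put*
$$W_\pm=\pm\frac{r\,n^{2/3}}{(1\pm r)^{4/3}}(\Lambda_\pm-\bar\Lambda_\pm),\qquad \nu_\pm=\sqrt2\,(1\pm r)^{2/3}\,\frac{n^{1/6}}{s},$$
*and let $\xi\sim TW_1$ and $Z\sim\mathcal N(0,1)$ be independent. For each choice of sign:*

*(i) if $\nu_\pm\to\nu\in[0,\infty)$, then $W_\pm\to\xi+\nu Z$ in distribution;*

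*(ii) if $\nu_\pm\to\infty$, then $W_\pm/\nu_\pm\to Z$ in distribution.*

Taking square roots gives the formulas obtained in [11] for independent entries and constant $s/n$.

**Corollary 4.1.** *If $s\ge n^{1/3+\epsilon}$, then each of*
$$\frac{2n^{2/3}}{(1+r)^{1/3}}\Big(s_1(\mathfrak H)-\sqrt{N/n}-1\Big),\qquad\frac{2n^{2/3}}{(1-r)^{1/3}}\Big(\sqrt{N/n}-1-s_n(\mathfrak H)\Big)$$
*converges in distribution to $TW_1$.*

The Gaussian term in Theorem 4.1 comes from the positions of the nonzero entries. The next theorem shows that the signs produce Tracy–Widom fluctuations throughout the range. Recall that the $\mathrm{Airy}_1$ point process is the edge limit of the Gaussian orthogonal ensemble. Its largest point has law $TW_1$.

**Theorem 4.2.** *Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $XX^\top$. There are functions $\mathcal E_\pm$ of $G$, with $\mathcal E_+-\mathcal E_-=(4+o(1))\theta$ whp, such that for each $\sigma$ the points*
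$$\xi_a=\frac{4\sigma K^2(\lambda_a-\mathcal E_\sigma)}{\mathcal E_+-\mathcal E_-},\qquad K=\frac{n^{1/3}}{(1+\sigma r)^{2/3}},$$
*converge to the $\mathrm{Airy}_1$ point process, and $\max_a\xi_a\to TW_1$. The same holds conditionally on any events determined by $G$ whose probabilities stay bounded away from zero.*

### 4.1 The support graph

The graph $G$ has $nd$ edges. For a vector $y$ indexed by edges, let $\langle y\rangle$ be its average, $\Pi y=\langle y\rangle\mathbf 1$, and $\|y\|_1=\langle|y|\rangle$. Products of vectors are entrywise. Define
$$(\mathsf Ry)_e=\frac1d\sum_{\substack{e'\ne e\\ \text{same row}}}y_{e'},\qquad(\mathsf Cy)_e=\frac1s\sum_{\substack{e'\ne e\\ \text{same column}}}y_{e'}.$$
Both operators are symmetric. We view $\delta$ as an edge vector through $\delta_{(i,j)}=\delta_i$. Then $\mathsf R\mathbf 1=1-1/d+r\delta$ and $\mathsf C\mathbf 1=1-1/s$. From now on, $\rho=2/\sqrt\theta$.

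**Lemma 4.1.** *There is an event $\Omega$, determined by $G$, with $\mathbb P(\Omega^c)=O(n^{-A})$ for every $A$, on which the following hold.*

*(i) $\|\delta\|_\infty=\tilde O(s^{-1/2})$, $\|\mathsf C\delta\|_\infty=\tilde O(s^{-1})$, and $\langle\delta\,\mathsf C\delta\rangle=\tilde O(s^{-2})$.*

*(ii) For a constant $L_0$, every entry of $(\mathsf{RC})^{L_0}$ equals $(1+o(1))/(nd)$.*

*(iii) Let $\Gamma\subset G$ have at most $n^{0.34}$ edges and no isolated vertex. Let $M_\ell$ be the matrix counting NB walks of length $2\ell$ in $\Gamma$ between rows. Then $Q_0=\sum_{\ell\ge0}\rho^{2\ell}M_\ell$ has norm $\tilde O(1)$.*

*Proof.* (i) Bernstein's inequality gives $|\delta_i|\le s^{-1/2}\ln n$ and $|\sum_{i\sim j}\delta_i|\le\ln n$ for all $i,j$. These imply the first two bounds.

Let $M=|X||X|^\top-D$, with entrywise absolute values. Let $P^\perp$ be the projection onto $\mathbf 1^\perp$, and let $z_j$ be the $j$th column of $P^\perp|X|$. The $z_j$ are independent, $\|z_j\|_2^2\le s$, and $N\,\mathbb Ez_jz_j^\top=d\frac{n-s}{n-1}P^\perp$. The matrix Bernstein inequality [28] gives
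$$\|P^\perp MP^\perp\|=\tilde O(\theta+\theta^2/n).\tag{4.1}$$
The third bound follows, since $\langle\delta\,\mathsf C\delta\rangle=\sum_{i,i'}\delta_iM_{ii'}\delta_{i'}/(n\theta^2)$ and $\sum_i\delta_i=0$.

(ii) The row sums of $M$ are $(s-1)d_i$. Hence every entry of $M-P^\perp MP^\perp$ is $(1+\tilde O(s^{-1/2}))\theta^2/n$. So $M/\theta^2=\mathbf 1\mathbf 1^\top/n+M'$, where $\|M'\|+\|M'\mathbf 1\|_\infty\le n^{-c}$ and $M'$ has bounded absolute row sums. Expanding the power shows that $(M/\theta^2)^\ell$ has entries $(1+o(1))/n$ for each large fixed $\ell$.

Let $J$ be the edge–row incidence matrix, and put $\bar{\mathsf R}=\mathsf R+I/d=JJ^\top/d$. Then
$$(\bar{\mathsf R}\mathsf C)^{\ell+1}=d^{-1}J(M/\theta^2)^\ell J^\top\mathsf C$$
has entries $(1+o(1))/(nd)$. Entrywise,
$$0\le(\bar{\mathsf R}\mathsf C)^{L_0}-(\mathsf{RC})^{L_0}\le\frac1d\sum_{a+b=L_0-1}(\bar{\mathsf R}\mathsf C)^a\,\mathsf C\,(\bar{\mathsf R}\mathsf C)^b.$$
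For large $L_0$, one exponent in each term is large, and all factors have bounded row and column sums. So the right side has entries $O(1/(nd^2))$.

(iii) A two-step walk from a given row is determined by its last edge. Hence $M_1$ has row sums at most $n^{0.34}$. Since $M_\ell\le M_1^\ell$ entrywise, this suffices if $\theta>n^{0.4}$.

Now let $\theta\le n^{0.4}$. By (4.1) and the entry bound above, $\|M_1\|=\tilde O(\theta+n^{0.34}\theta^2/n)=\tilde O(\theta)$. Choose a bounded integer $L$ with $n^{0.8}\le\theta^L\le n^{1.2}$.

The number of NB walks of length $L$ in $G$ between two given vertices has $p$th moment at most $C_p(1+\theta^L/n)^p$. Indeed, expose the $p$ walks in order. There are boundedly many patterns of coincidences. The new edges of each walk form stretches that start at a known vertex and stop on first reaching a known vertex. For a stretch of length $k$, the number of choices times the probability that its edges are present is at most $\theta^k/n$. So each walk contributes at most $\max(1,\theta^L/n)$.

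We may therefore include in $\Omega$ the event that all these counts are at most $n^{0.01}(1+\theta^L/n)$. Each vertex of $\Gamma$ then starts at most $4n^{-0.05}\theta^{L/2}$ NB walks of length $L$ in $\Gamma$. Thus $\|\rho^{2L}M_L\|=o(1)$. The entrywise bound $M_{aL+b}\le M_L^aM_1^b$, for $0\le b<L$, completes the proof. ∎

### 4.2 The random edges

We work on $\Omega$. Put $z_x=\lambda$ if $x$ is a row and $z_x=1$ if $x$ is a column. The Green functions of the universal cover of $G$ satisfy
$$\frac1{\zeta_{xy}}=z_x-\sum_{w\sim x,\ w\ne y}\zeta_{wx}.\tag{4.2}$$
We solve these equations directly, in a parameter that passes analytically through both spectral edges. For $e=(i,j)$, write $\zeta_{ij}=\alpha_e/\theta$ and $\zeta_{ji}=\beta_e=1+r\kappa_e$. For $u\in\mathbb C$, put $b=1+ru$ and $\alpha_0=u/b$. We look for a scalar $t$ and an edge vector $q$ with
$$\lambda=d+s-1+\theta(1/u+t),\qquad\alpha=\frac{u}{b+uq},\qquad\langle q\rangle=0 .$$
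Equations (4.2) become
$$\kappa=\frac{\mathsf C\alpha}{1-r\mathsf C\alpha},\qquad q=t-\delta-\mathsf R\kappa.\tag{4.3}$$

**Lemma 4.2.** *For some constant $\eta>0$, this system has a solution that is analytic for $|u|<1+4\eta$ and real for real $u$, with $\|q\|_\infty+|t-u|=\tilde O(s^{-1/2})$.*

*Proof.* Choose $\eta$ so that $b$ stays away from zero. Write $\kappa=u-u^2\mathsf Cq+\mathcal N(q)$. Then $\|\mathcal N(0)\|_\infty=O(1/s)$. The derivative of $\kappa$ in $q$ is $-\operatorname{diag}(\beta^2)\,\mathsf C\operatorname{diag}(\alpha^2)$. So the derivative of $\mathcal N$ is $O(1/s+\|q\|_\infty)$, in both $\|\cdot\|_\infty$ and $\|\cdot\|_1$.

With $\mathcal L=(I-\Pi)\mathsf{RC}$, the system reads
$$(I-u^2\mathcal L)q=-(I-\Pi)\big(b\delta+\mathsf R\mathcal N(q)\big),\qquad t=\langle\delta+\mathsf R\kappa\rangle.\tag{4.4}$$
Since $\mathcal L\Pi=o(1)$, Lemma 4.1(ii) gives $\mathcal L^{L_0}=o(1)$ in both norms. Hence $I-u^2\mathcal L$ has a bounded inverse in both norms. The contraction principle on the ball $\|q\|_\infty\le s^{-1/4}$ now gives the solution, its size and its analyticity. ∎

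By Rouché's theorem, $\lambda(u)$ has exactly two critical points in $|u|\le1+3\eta$. They are real, and $u_\pm=\pm1+o(1)$. Define the *random edges* by
$$\mathcal E_\pm=\lambda(u_\pm)=d+s\pm(2+o(1))\theta .$$

In this disk, the function $u(\lambda-\mathcal E_\pm)/\theta=(1\mp u)^2+o(1)$ has only its double zero at $u_\pm$. It therefore has an analytic square root $p_\pm=1\mp u+o(1)$ with $p_\pm(0)=1$. The variable $v=(p_--p_+)/(p_-+p_+)=u(1+o(1))$ satisfies
$$\lambda=\frac{\mathcal E_++\mathcal E_-}2+\frac{\mathcal E_+-\mathcal E_-}4\Big(v+\frac1v\Big).\tag{4.5}$$
We may use $v$ as the parameter. Uniformly for $|v|\le1+\eta$,
$$\alpha_e=\frac{v}{1+rv}(1+o(1)),\qquad\beta_e=(1+rv)(1+o(1)).\tag{4.6}$$
The error terms are analytic and real for real $v$. On the unit circle, their derivatives are therefore $o(1)$ and their imaginary parts are $o(|\operatorname{Im}v|)$.

The next result identifies the fluctuations of $\mathcal E_\pm$. Put $\mu_k=n^{-1}\sum_i\delta_i^k$.

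**Proposition 4.1.** *There are deterministic numbers $c_\sigma=\tilde O(s^{-2})$ such that*
$$\frac{\mathcal E_\sigma}{\theta}=\frac{d+s}{\theta}+2\sigma+\sigma(1+\sigma r)^2\Big(\mu_2-\frac1s\Big)+c_\sigma+o_{\mathbb P}\Big(\frac1{s\sqrt n}\Big).\tag{4.7}$$
*Moreover, $\mathbb E\mu_2=1/s-1/n$ and $\operatorname{Var}\mu_2=O(1/(ns^2))$. If $s=o(n)$, then $s\sqrt{n/2}\,(\mu_2-\mathbb E\mu_2)\to\mathcal N(0,1)$.*

*Proof.* *Step 1: sensitivity.* A *move* transfers one edge to a row not adjacent to its column. The edge keeps its label, so $\mathsf C$ is unchanged. Let $\Delta$ denote the change under a move between two graphs in $\Omega$. Only two rows are affected, so
$$\|\Delta\delta\|_1=\tilde O\Big(\frac1{n\theta}\Big),\qquad\|(\Delta\mathsf R)y\|_1=O\Big(\frac{\|y\|_\infty}{nd}\Big).$$
Subtracting the two versions of (4.4) gives $\|\Delta q\|_1+|\Delta t|=\tilde O(1/(n\theta))$.

Call a scalar or edge vector $y$ *small* if $\|y\|_\infty=\tilde O(1/s)$ and $\|\Delta y\|_1=\tilde O(1/(n\theta))$. Call it *negligible* if both bounds hold with an extra factor $1/s$. Write $\simeq$ for equality up to negligible terms. A product of two small quantities is negligible.

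The quantities $\delta^2$, $\delta q$, $q^2$, $\mathsf C\delta$ and $\langle\delta\rangle=r\mu_2$ are small. By Lemma 4.1(i) and the symmetry of $\mathsf C$, the scalar $\langle\delta\,\mathsf C\delta\rangle$ is negligible.

*Step 2: expansion.* Put $q'=q+b\delta$. By (4.4),
$$(I-u^2\mathcal L)q'=b\Pi\delta-u^2b\mathcal L\delta-(I-\Pi)\mathsf R\mathcal N(q)=\tilde O(1/s).$$
So $q'$ is small. Hence $\mathsf C\alpha-\alpha_0$, $\kappa-u$ and $t-u$ are small. Taylor expansion gives
$$\kappa-u\simeq b^2(\mathsf C\alpha-\alpha_0),\qquad\alpha\simeq\alpha_0-\alpha_0^2q+\alpha_0^3q^2-\alpha_0^4q^3 .$$
It follows that
$$\langle\delta(\kappa-u)\rangle\simeq b^2\langle(\mathsf C\delta)(\alpha-\alpha_0)\rangle\simeq b^3\alpha_0^2\langle\delta\,\mathsf C\delta\rangle\simeq0 .$$
By (4.3), $q'=t-u+u/d-\mathsf R(\kappa-u)$. Also $\mathsf R\delta-\delta=r\delta^2-\delta/d$ is small. Thus $\langle\delta q'\rangle\simeq0$, and so
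$$\langle q^2\rangle\simeq b^2(\mu_2+r\mu_3),\qquad\langle q^3\rangle\simeq-b^3\mu_3.$$
Substitute these into $t=r\mu_2+\langle(1-1/d+r\delta)\kappa\rangle$, using $1/d=r^2/s$. We obtain
$$t\simeq u+b(r+u^3)\mu_2-\frac{u(r^2+b)}s+c(u)\mu_3,$$
where $c(u)$ is deterministic and bounded. At $u=\sigma$, since $1/\theta=r/s$, this gives
$$\frac{\lambda|_{u=\sigma}}\theta\simeq\frac{d+s}\theta+2\sigma+\sigma(1+\sigma r)^2\Big(\mu_2-\frac1s\Big)+c(\sigma)\mu_3 .$$

The difference $(\mathcal E_\sigma-\lambda|_{u=\sigma})/\theta$ is also negligible. Indeed, $u_\sigma-\sigma=\tilde O(1/s)$, so its size is $\tilde O(s^{-2})$. Its derivative with respect to the function $t$, in the direction $\Delta t$, is $\Delta t(u_\sigma)-\Delta t(\sigma)$. By Cauchy's estimate this is $\tilde O(1/(n\theta s))$.

*Step 3: concentration of the remainder.* Let $\mathcal R$ be the sum of $c(\sigma)\mu_3$ and the negligible terms, set equal to zero off $\Omega$. Since $|\mathbb E\delta_i^3|\le d/\theta^3\le s^{-2}$, its mean is $c_\sigma=\tilde O(s^{-2})$. Within $\Omega$ we have $|\Delta\mathcal R|=\tilde O(1/(n\theta s))$.

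If $s=n$, the graph is deterministic. Otherwise, random moves in one column form the Bernoulli–Laplace chain, whose spectral gap is $n/(s(n-s))\ge1/s$ [8]. The Poincaré inequality, tensorized over the columns, gives
$$\operatorname{Var}\mathcal R\le Ns\big(\tilde O((n\theta s)^{-2})+\mathbb P(\Omega^c)\big)=\tilde O(1/(ns^3)).$$
This proves (4.7).

*Step 4: the central limit theorem.* With $z_j$ as in Lemma 4.1, we have $n\theta^2\mu_2=\|\sum_jz_j\|_2^2$. Up to an additive constant, this is twice the degenerate $U$-statistic with kernel $H=z_1^\top z_2$. Since $\mathbb EH^2=s^2(1-s/n)^2/(n-1)$, the stated mean and variance follow.

Hall's theorem [13] gives asymptotic normality if $(\mathbb EH_1^2+N^{-1}\mathbb EH^4)/(\mathbb EH^2)^2\to0$, where $H_1=z_1^\top(\mathbb Ez_3z_3^\top)z_2$. Here $\mathbb EH_1^2=(\mathbb EH^2)^2/(n-1)$. The variable $H$ is centered hypergeometric, so $\mathbb EH^4\le\mathbb EH^2+3(\mathbb EH^2)^2$. Finally, $N\mathbb EH^2\to\infty$ when $s=o(n)$. ∎

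Put $\tau_{xy}=\zeta_{xy}\zeta_{yx}$ and $g_x=(z_x-\sum_{w\sim x}\zeta_{wx})^{-1}$. By (4.2),
$$g_x=\frac{\zeta_{xy}}{1-\tau_{xy}},\qquad\zeta_{xy}^2=\tau_{xy}\frac{g_x}{g_y}\qquad(y\sim x).\tag{4.8}$$
In particular, the product $\zeta_\gamma$ along a loop satisfies $|\zeta_\gamma|=\prod_{e\in\gamma}|\tau_e|^{1/2}$. The advantage of these weights is that the errors in (4.6) do not accumulate in sums over long walks.

**Lemma 4.3.** *Let $|v|=1$ and $\ell>L_0$. Sum $\prod|\tau_e|$ over the NB walks of length $2\ell$ that start and end at rows and have prescribed first and last edges. The result is $(1+o(1))/(nd^2)$, uniformly in $v$, $\ell$ and the two edges. If only the two end rows are prescribed, the sum is $(1+o(1))/n$.*

*Proof.* Let $T=\operatorname{diag}(\theta|\tau_e|)=I+o(1)$ and $P=\mathsf RT\mathsf CT$. The first sum is an entry of $d^{-1}T\mathsf CTP^{\ell-1}$. By continuity, we may assume $v\ne\pm1$.

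By (4.5), $\lambda$ is real. Taking imaginary parts in (4.2) gives
$$\operatorname{Im}\alpha=|\alpha|^2\,\mathsf R\big(|\beta|^2\,\mathsf C\operatorname{Im}\alpha\big).$$
Multiplication by a function of the row commutes with $\mathsf R$, and multiplication by a function of the column commutes with $\mathsf C$. So (4.8) turns this identity into $Py=y$, where $y_e=|g_j|\operatorname{Im}\alpha_e/(T_{ee}\operatorname{Im}v)$ for $e=(i,j)$.

By (4.6), $y_e=(1+o(1))/|1+rv|$ for all $e$. Therefore all powers of the nonnegative matrix $P$ have row sums $1+o(1)$, uniformly in the exponent. By Lemma 4.1(ii), $P^{L_0}$ has entries $(1+o(1))/(nd)$. The same then holds for all higher powers. ∎

### 4.3 Sums over loops

Fix $p\ge1$ and $A>0$, and consider loops with $k(\gamma)\le AK$. A tuple $(\gamma_1,\dots,\gamma_p)$ is *even* if it traverses each edge an even number of times in total. These are the tuples that survive averaging over the signs.

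**Proposition 4.2.** *(i) Uniformly for $|v|=1$,*
$$\mathbb E\Big[\mathbf 1_\Omega K^{-p}\sum_{\rm even}\prod_{a=1}^p|\zeta_{\gamma_a}(v)|\Big]=O(1).$$
*(ii) Let $\psi_1,\dots,\psi_p$ be supported in $[-A,A]$ and converge uniformly, as $n\to\infty$, to continuous functions. Then, at $v=\sigma$,*
$$\mathbf 1_\Omega K^{-p}\sum_{\rm even}\prod_{a=1}^p\psi_a(k(\gamma_a)/K)\,\zeta_{\gamma_a}$$
*converges in $L^1$ to a constant. This constant depends only on the limit functions, and not on $s$, $N$ or $\sigma$.*

The proof uses the following inequality.

**Lemma 4.4.** *Let $Q$ be symmetric with nonnegative entries. Place $h_x$ labelled points at each index $x$, with $H=\sum_xh_x$ even. Then the sum, over perfect matchings of the points, of $\prod_{\rm pairs}Q_{xy}$ is at most $\|Q\|^{H/2}\prod_x\sqrt{h_x!}$.*

*Proof.* Two matchings form a union of even cycles. Orienting these cycles shows that the square of the sum is at most the permanent of the $H\times H$ matrix induced by $Q$. This permanent equals $H!\,w^\top Q^{\otimes H}w$, where $w$ is the symmetrization of $\bigotimes_xe_x^{\otimes h_x}$. Finally, $\|w\|_2^2=\prod_xh_x!/H!$. ∎

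#### Proof of Proposition 4.2

Let $\Gamma$ be the union of an even tuple. Its *roots* are the starting rows of the loops. Its *nodes* are the roots and the vertices of degree at least three. The nodes cut $\Gamma$ into paths, which we call *links*. Suppose there are $V$ nodes, with degrees $k_x$, and $E$ links. Only roots can be nodes of degree two, so the *defect*
$$\mathfrak d=2E-3V+p$$
is nonnegative.

*Step 1: embeddings.* For a fixed abstract graph $\Gamma$ of this kind,
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{\rm embeddings}\ \prod_{e\in\Gamma}|\tau_e|\Big]\le C^En^{V-E}\prod_{\text{column nodes}}r^{k_x-2}.\tag{4.9}$$
To prove this, remove the longest row-to-row segment from every link of length at least $2L_0+4$. Each removal raises $\chi$ by one. By Lemma 4.3, summing over the images of a removed segment gives at most $2/n$. The remaining graph has $O(E)$ edges, each of weight at most $2/\theta$, and its columns keep their degrees. Apply (2.1) to it.

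*Step 2: tuples with a given union and given roots.* Mark the first two traversals of each link. The marked traversals have total weight $\prod_{e\in\Gamma}|\tau_e|$, and every unmarked step has weight at most $\rho$.

Place a labelled point at each end of each marked traversal, and at the start and finish of each loop. Node $x$ receives $2k_x$ points, plus two for each loop rooted there. The tuple is determined by a perfect matching of these points, together with an NB walk in $\Gamma$, possibly of length zero, joining each matched pair.

For nodes $x,y$, let $Q_{xy}$ be the sum of $\rho^{\rm length}$ over NB walks in $\Gamma$ from $x$ to $y$. The total weight $\mathcal W$ of the unmarked steps, summed over tuples, is at most the matching sum in Lemma 4.4.

If $E\le n^{\epsilon/4}$, then $Q-I$ has row sums $O(E\rho)=o(1)$. Hence
$$\mathcal W\le C^E\prod_xk_x!\,.\tag{4.10}$$

For larger $E$, let $U$ be the matrix whose column at a row node $x$ is $e_x$, and whose column at a column node $x$ is $\rho\sum_{i\sim x}e_i$, with neighbors taken in $\Gamma$. Then $Q\le I+U^\top Q_0U$ entrywise. By Lemma 4.1(iii), the part of $U$ belonging to column nodes has squared norm at most
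$$\rho^2\min\{2E,\ \max_id_i+\|M_1\|\}=\tilde O(\omega),\qquad\omega=\max\{1,\min(E/\theta,1/r)\}.$$
Divide the rows and columns of $Q$ indexed by column nodes by $\sqrt\omega$. The resulting matrix has norm $\tilde O(1)$, so Lemma 4.4 gives
$$\mathcal W\le(\ln n)^{CE}\prod_xk_x!\prod_{\text{column nodes}}\omega^{k_x}.\tag{4.11}$$
The last product is compensated by (4.9), because $\omega^{k_x}r^{k_x-2}\le\omega^2\le\max(1,E/s)$.

*Step 3: summation.* Number the nodes and order the half-edges at each node. This counts each rooted subgraph $V!\prod_xk_x!$ times. The degrees, node types and roots can be chosen in $C^E$ ways. The half-edges can be paired in at most $(2E)^E$ ways, and the link lengths can be chosen in at most $(CK)^E/E!$ ways.

Since $n\asymp K^3$, the contribution of given $V$ and $E$ to the expectation in (i) is at most
$$\frac{C^EK^{-\mathfrak d}}{V!}\qquad\text{if }E\le n^{\epsilon/4}.\tag{4.12}$$
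For $E>n^{\epsilon/4}$, use (4.11), $1/V!\le e^EE^{-V}$ and $V+\mathfrak d\ge2E/3$. The contribution is then at most
$$(\ln n)^{CE}K^{-\mathfrak d}\min(E,s)^{-V}\le(\ln n)^{CE}n^{-\epsilon E/6}.$$
These bounds are summable, which proves (i).

They also reduce (ii), by dominated convergence, to a fixed $V$ with $\mathfrak d=0$. In that case the roots are distinct and have degree two, and all other nodes have degree three. We may assume that each link is traversed exactly twice, since any unmarked step gains a factor $O(\rho)$ in Step 2. We may also assume that all links have length at least $\sqrt K$, since this discards only $o(K^E)$ choices of lengths.

*Step 4: asymptotics of embeddings.* Suppose such a graph has $V_c$ column nodes. We claim that
$$\mathbf 1_\Omega\,n^{E-V}\sum_{\rm embeddings}\ \prod_{e\in\Gamma}|\tau_e|=r^{V_c}+o(1)\quad\text{in }L^1,\tag{4.13}$$
uniformly in the lengths.

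Removing segments as in Step 1 leaves isolated rows and three-edge stars centered at columns. First count the maps that are injective on each star and NB on each segment. An isolated row contributes $n$. A star contributes $(1+o(1))Ns^3\theta^{-3}=(1+o(1))nr$. A segment contributes $(1+o(1))/n$. Together these give the main term of (4.13).

It remains to discard the maps that are not injective. If a map is not locally injective, two edges at the end of a segment have the same image. By Lemma 4.3, these maps carry a fraction $O(1/d)$ of the weight.

Otherwise, choose two vertices with the same image, in $O(K^2)$ ways. Take a subforest $\Phi$ of bounded size that contains them and the nodes, and whose complement consists of row-to-row segments longer than $2L_0$. These segments contribute $O(n^{V-E-\chi(\Phi)})$. A locally injective, noninjective map of a forest either merges components or creates a cycle. So the image of $\Phi$ has $\chi\le\chi(\Phi)-1$, and it has no column leaves. By (2.1), the expected weight of such images is $O(n^{\chi(\Phi)-1})$. The total is $O(K^2n^{V-E-1})=o(n^{V-E})$, which proves (4.13).

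*Step 5: the limit.* Forget the lengths and node types. What remains is a *diagram*: a multigraph with $p$ rooted, oriented closed walks covering each link twice. There are finitely many diagrams for each $V$, and they have no nontrivial automorphisms. So a tuple corresponds to exactly one choice of diagram, types, lengths and embedding.

The types fix the parities of the lengths $\ell_1,\dots,\ell_E$. By (4.6), the sign of $\prod_a\zeta_{\gamma_a}(\sigma)$ is $\sigma^{\sum_e\ell_e}$. This equals $\sigma^{V_c}$, since column nodes have odd degree. Summing $(\sigma r)^{V_c}$ over the types of the $V-p$ nonroot nodes gives $(1+\sigma r)^{V-p}$.

Suppose loop $a$ traverses link $e$ exactly $m_{ae}$ times. The sum over lengths is a Riemann sum, and the diagram contributes
$$K^{E-p}n^{V-E}(1+\sigma r)^{V-p}\ 2^{-E}\int_{\mathbb R_+^E}\prod_a\psi_a\Big(\frac12\sum_em_{ae}x_e\Big)dx+o(1).$$
Since $\mathfrak d=0$, the factor in front of $2^{-E}$ equals $(K^3(1+\sigma r)^2/n)^{E-V}=1$. This proves (ii). ∎

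### 4.4 The limiting distributions

#### Proof of Theorem 4.2

Work conditionally on $\Omega$ and on the events in the statement. Proposition 4.2 remains valid under this conditioning.

*Step 1: a trace formula.* Give the two directions of the edge $(i,j)$ the weights $X_{ij}\zeta_{ij}$ and $X_{ij}\zeta_{ji}$. By (4.8),
$$I+\tilde D-\tilde A=\operatorname{diag}(g_x)\begin{pmatrix}\lambda I&-X\\-X^\top&I\end{pmatrix}.$$
Lemma 2.1 therefore gives
$$\det(\lambda I-XX^\top)=\det(I-B)\prod_xg_x^{-1}\prod_e(1-\tau_e)^{-1}.$$
Take the logarithmic derivative in $\lambda$. In the last two products, the terms containing $\partial_\lambda\zeta$ cancel by (4.8). With (2.2), we obtain for small $v$
$$\sum_a\frac1{\lambda-\lambda_a}=\sum_{\text{rows }i}g_i-\partial_\lambda\sum_\gamma\frac{X_\gamma\zeta_\gamma}{k(\gamma)},\tag{4.14}$$
where $X_\gamma$ is the product of the signs along $\gamma$.

*Step 2: test functions.* Let $\psi_n$ be real, even, smooth functions with supports in a fixed interval $[-A,A]$, converging with all derivatives to $\psi$. Call
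$$F=\frac1K\sum_{m\in\mathbb Z}\psi_n(m/K)(\sigma v)^m$$
*admissible*. It is a polynomial in $\xi=K^2(\sigma(v+1/v)-2)$, which by (4.5) is the rescaled variable of the theorem. As a function of $\xi$, it converges locally uniformly to
$$f_\psi(\xi)=\int\psi(x)\cosh(x\sqrt\xi)\,dx.$$
At $v=\sigma e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$, Poisson summation gives $|F|\le C(1+K|\vartheta|)^{-10}$. The admissible class is closed under products, which correspond to discrete convolutions. It is also closed under multiplication by $\xi$, which corresponds to taking second differences.

Integrate (4.14) against $F$ over a small circle in $v$. Since $\zeta_\gamma=O(v^{k(\gamma)})$, only loops with $k(\gamma)\le AK$ contribute. We can then move the contour to $|v|=1$, obtaining
$$\sum_aF(\xi_a)=-\frac1{2\pi\mathrm i}\oint F\sum_ig_i\,\lambda'(v)\,dv+\sum_{k(\gamma)\le AK}\frac{X_\gamma}{2\pi\mathrm i\,k(\gamma)}\oint F\,\zeta_\gamma'(v)\,dv.\tag{4.15}$$
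By (4.5), (4.6) and (4.8), the first term equals
$$\frac n\pi\int_{-\pi}^\pi F\sin^2\vartheta\,\big(|1+rv|^{-2}+o(1)\big)\,d\vartheta=\frac1\pi\int_{\mathbb R}f_\psi(-x^2)\,x^2\,dx+o(1).$$

For the second term, write $k=k(\gamma)$. By (4.6), $v\zeta_\gamma'/\zeta_\gamma=k(1+o(1))$. Hence $\zeta_\gamma(v)=\zeta_\gamma(\sigma)e^{\mathrm ik\vartheta}(1+o(1))$ for $|\vartheta|\le A_n/K$, if $A_n\to\infty$ slowly enough. The integral of $|F|$ is $O(1/K)$, and its integral outside this arc is $o(1/K)$. So the coefficient of $X_\gamma$ in (4.15) equals
$$\frac1K\psi_n(k/K)\,\zeta_\gamma(\sigma)+O\Big(\frac1K\int|\zeta_\gamma(v)|\,\pi_n(dv)\Big),$$
where $\pi_n$ is a deterministic measure of mass $o(1)$ on the unit circle.

Put $S(v)=K^{-1}\sum_{k(\gamma)\le AK}X_\gamma|\zeta_\gamma(v)|$. For even $p$, averaging over the signs bounds the $p$th moment of the total error by $\int\mathbb E\prod_aS(v_a)\,d\pi_n^{\otimes p}$. This is $o(1)$ by Hölder's inequality and Proposition 4.2(i). Proposition 4.2(ii) now gives the following conclusion.

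> For admissible functions, all joint moments of the sums $\sum_aF(\xi_a)$ converge. The limits do not depend on $s$, $N$, $\sigma$ or the conditioning.

*Step 3: tightness.* For each $R$ there is an admissible $F$ with $F\ge c>0$ on $[-R,\infty)$: take a nonzero $\psi\ge0$ with small support. For every admissible $F$, the sum $\sum_a(1+\xi_a^2)F(\xi_a)^2$ has bounded moments. Thus the point processes are tight, and no point escapes to $+\infty$.

The same bound shows that points with $|\xi_a|>R$ contribute $O(R^{-2})$, in every $L^p$, to the sum of a product of two admissible functions. Hence, for any subsequential limit $\Xi$, the moments
$$\mathbb E\prod_{a=1}^p\int f_{\psi_a}f_{\tilde\psi_a}\,d\Xi\tag{4.16}$$
equal the limits found in Step 2.

*Step 4: identification.* When $s=n$ and $N=2n$, the matrix $X$ has independent sign entries, and (4.7) gives $\mathcal E_+=(\sqrt N+\sqrt n)^2+O(1)$. In this case the points $\xi_a$ at the upper edge converge to the $\mathrm{Airy}_1$ process [12, Section I.5]. So the moments (4.16) always equal those of the $\mathrm{Airy}_1$ process.

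We use two standard consequences of the correlation functions of that process (see [3] and [12, Part I]). It is determined by its moment measures. Also, for $t>0$, the sum over its points of $e^{t\xi}+(1+|\xi|)^{-2}$ has finite moments of all orders.

Let $\mathcal M_p=\mathbb E\,\Xi^{\otimes p}$, and let $\mathcal M_p^{\rm Ai}$ be the corresponding Airy measure. By (4.16), the tensor products $f_{\psi_1}\otimes\dots\otimes f_{\psi_p}$ have the same inner products in $L^2(\mathcal M_p)$ and $L^2(\mathcal M_p^{\rm Ai})$.

Let $\psi_a$ run through smooth cutoffs of the centered Gaussian density of variance $2t_a$. Then $f_{\psi_a}\to e^{t_a\xi}$ pointwise, and $|f_{\psi_a}|\le e^{t_a\xi}+C(1+|\xi|)^{-2}$. The tensor products converge in $L^2(\mathcal M_p^{\rm Ai})$. They are therefore Cauchy in $L^2(\mathcal M_p)$, and converge there to the same pointwise limit with the same norm. Thus $\mathcal M_p$ and $\mathcal M_p^{\rm Ai}$ have equal Laplace transforms on $(0,\infty)^p$, so they coincide.

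Hence $\Xi$ is the $\mathrm{Airy}_1$ process. Since no point escapes to $+\infty$, the largest point converges to $TW_1$. ∎

#### Proof of Theorem 4.1

Define $\bar\Lambda_\sigma$ by
$$r\bar\Lambda_\sigma=\frac{d+s}{\theta}+2\sigma-\frac{\sigma(1+\sigma r)^2}{n}+c_\sigma .$$
Since $(d+s)/\theta=1/r+r$, it has the stated form. The extreme eigenvalue of $XX^\top$ is $s\Lambda_\sigma=\theta r\Lambda_\sigma$. Theorem 4.2 and Proposition 4.1 therefore give
$$W_\sigma=(1+o_{\mathbb P}(1))\max_a\xi_a+\nu_\sigma\big(Z_n+o_{\mathbb P}(1)\big),\qquad Z_n=s\sqrt{n/2}\,(\mu_2-\mathbb E\mu_2).$$
The variables $Z_n$ are tight, which settles the case $\nu_\sigma\to0$.

In the other cases $s=O(n^{1/6})$, so $Z_n\to\mathcal N(0,1)$. The events $\{Z_n\le z\}$ are determined by $G$. Applying Theorem 4.2 conditionally on them shows that $\max_a\xi_a$ and $Z_n$ are asymptotically independent. Both assertions follow. ∎

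## 5 Conclusion

The extreme singular values of a hashing matrix can be analyzed without making its entries independent. About $2\ln n$ nonzeros per column are necessary and sufficient for the Bai–Yin law when $N\gg n$, and $2.6\ln n$ suffice at all the aspect ratios considered. Fixing the column sparsity removes the fluctuation of the total number of nonzero entries. The edge then moves only through the empirical variance of the row degrees, which is why the Tracy–Widom law persists down to $s\gg n^{1/6}$.

For $s=n^{o(1)}$, we have located the extreme singular values but not determined their limiting distribution. Nearly square matrices and superpolynomial $N$ are also not covered.
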